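# A short proof of the chain and sum rules for maximal monotone operators under relative interiority conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A:X\to Y$ be a continuous linear operator between Banach spaces, let $N$ be maximal monotone on $Y$, and put $C:=\operatorname{conv}(\operatorname{dom}N)$. Voisei and Zălinescu proved that $A^\top NA$ is maximal monotone if ${}^{ic}C\neq\emptyset$ and $0\in{}^{ic}(\operatorname{Im}A-C)$, where ${}^{ic}$ denotes the algebraic interior relative to the closed affine hull. We give a direct proof of this theorem and of the sum rule that follows from it. The proof uses Fitzpatrick's inequality, the Lagrange multiplier rule of convex programming, and one separation in the plane. It needs neither the theory of representable operators nor any result on reflexive spaces.

**Mathematics Subject Classification** 47H05 · 46N10 · 52A41

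## 1 Introduction

In a reflexive Banach space, the sum of two maximal monotone operators is maximal monotone once the domain of one meets the interior of the domain of the other [11]. Whether reflexivity can be dropped was open for decades. Counterexamples have recently been given in preprints by Yang [20] and Boţ [5].

Many of the positive results in general Banach spaces rest on the convex function introduced by Fitzpatrick [9]. Borwein [3] and Voisei [16] treated sums for which the interiors of the two domains meet. Voisei and Zălinescu [19, Theorem 4] went further. For $N$ maximal monotone and $A$ continuous and linear, they showed that $A^\top NA$ is maximal monotone whenever
$$ {}^{ic}(\operatorname{conv}(\operatorname{dom}N))\ne\emptyset\quad\text{and}\quad 0\in{}^{ic}(\operatorname{Im}A-\operatorname{conv}(\operatorname{dom}N)).$$
They first develop a calculus of representative functions and derive a chain rule for maps defined on a reflexive space. Following an idea of Voisei [16], they apply that rule on lines. They finish by characterizing maximal monotone operators as the representable operators of negative infimum type.

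The aim of this note is to prove the same theorem without these intermediate results. We keep the idea of working in one dimension. Given a pair $(x_0,x_0^*)$ monotonically related to $A^\top NA$, we solve a variational inequality on a segment issuing from $x_0$, which only requires separating two convex subsets of $\mathbb R^2$. A penalty $\varepsilon\|\cdot-x_0\|$ forces the solution to be $x_0$. This yields a convex inequality on the whole space, and its Lagrange multiplier is an element $z^*\in N(Ax_0)$ with $A^\top z^*=x_0^*$.

Section 2 fixes the notation and recalls the tools. Section 3 proves the chain and sum rules, compares the argument with earlier ones, and records a variant with weakly compact sets in place of segments. Section 4 proves the classical multiplier rule, so that the chain and sum rules depend only on the theorems of Baire and Hahn–Banach.

## 2 Main notions

Throughout, $X$ and $Y$ are real Banach spaces and $A:X\to Y$ is a continuous linear operator with adjoint $A^\top$. The indicator function $\iota_K$ of a set $K$ equals $0$ on $K$ and $+\infty$ elsewhere.

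For $D\subset Y$ put $\operatorname{cone}D:=\bigcup_{\lambda>0}\lambda D$. We write $d\in{}^{ic}D$ if $d\in D$, the affine hull $\operatorname{aff}D$ is closed, and for each $y\in\operatorname{aff}D$ one has $d+t(y-d)\in D$ for all small $t>0$. If moreover $\operatorname{aff}D=Y$, we write $d\in\operatorname{core}D$. Clearly ${}^{ic}D\subset{}^{ic}(\operatorname{conv}D)$.

When $D$ is convex, $d\in{}^{ic}D$ means that $\operatorname{cone}(D-d)$ is a closed linear subspace, and this subspace is then $\operatorname{aff}D-d$. For convex sets $D,D'$ the definitions give
$$ d\in{}^{ic}D,\ d'\in D,\ 0<t\le1\ \Longrightarrow\ td+(1-t)d'\in{}^{ic}D, \tag{1}$$
$$ d\in D\cap D'\ \Longrightarrow\ \operatorname{cone}(D-D')=\operatorname{cone}(D-d)-\operatorname{cone}(D'-d). \tag{2}$$

For a convex set $D\subset Y$ we consider the condition
$$ {}^{ic}D\neq\emptyset\quad\text{and}\quad 0\in{}^{ic}(\operatorname{Im}A-D). \tag{3}$$
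It is equivalent to
$$ \operatorname{Im}A\cap{}^{ic}D\neq\emptyset\quad\text{and}\quad \operatorname{Im}A-\operatorname{aff}D\ \text{ is closed}. \tag{4}$$
Indeed, assume (3) and take $d\in{}^{ic}D$. The subspace $\operatorname{cone}(\operatorname{Im}A-D)$ contains $-d$, hence also $d$. So $d+\lambda d'\in\operatorname{Im}A$ for some $\lambda>0$ and $d'\in D$, and $(d+\lambda d')/(1+\lambda)\in\operatorname{Im}A\cap{}^{ic}D$ by (1). On the other hand, whenever this intersection is nonempty, (2) shows that $\operatorname{cone}(\operatorname{Im}A-D)$ is the linear subspace $\operatorname{Im}A-\operatorname{aff}D$. Both implications follow.

By (1), $\operatorname{aff}D=\operatorname{aff}({}^{ic}D)$ when ${}^{ic}D\ne\emptyset$. Hence (4) shows that *condition (3) depends on $D$ only through ${}^{ic}D$.*

We identify an operator $N:Y\rightrightarrows Y^*$ with its graph. A pair $(y,y^*)$ is *monotonically related* to $N$ if $\langle y-w,y^*-w^*\rangle\ge0$ for all $(w,w^*)\in N$. The operator is *monotone* if each of its elements has this property, and *maximal monotone* if, in addition, no other pair does. The class of maximal monotone operators on $Y$ is denoted by $\mathfrak M(Y)$.

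The *Fitzpatrick function* [9] of $N\in\mathfrak M(Y)$ is
$$\varphi_N(y,y^*):=\sup_{(w,w^*)\in N}\big(\langle y-w,w^*\rangle+\langle w,y^*\rangle\big)=\langle y,y^*\rangle-\inf_{(w,w^*)\in N}\langle y-w,y^*-w^*\rangle .$$
By the first expression, $\varphi_N$ is convex and norm lower semicontinuous (lsc). The infimum in the second is zero on $N$ and, by maximality, negative off $N$. This gives Fitzpatrick's inequality:
$$\varphi_N(y,y^*)\ge\langle y,y^*\rangle,\quad\text{with equality exactly when }(y,y^*)\in N. \tag{5}$$

Our other tool is the multiplier rule of convex programming, a standard form of the duality theorems in [1, 10] (see also [21, Theorem 2.7.1]). A proof is given in Section 4.

**Proposition 1** *Let $E$ be a Banach space, let $T:E\to Y$ be continuous and linear, and let $f:E\to\mathbb R\cup\{+\infty\}$ be convex and lsc. If $0\in{}^{ic}(T(\operatorname{dom}f))$ and $f\ge0$ on $\ker T$, then there is $z^*\in Y^*$ such that $f(e)\ge\langle Te,z^*\rangle$ for all $e\in E$.*

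## 3 Maximality of the composition and of the sum

Fix $N\in\mathfrak M(Y)$ and put
$$\varphi:=\varphi_N,\qquad C:=\operatorname{conv}(\operatorname{dom}N),\qquad P:=\operatorname{Pr}_Y(\operatorname{dom}\varphi),$$
where $\operatorname{Pr}_Y$ is the projection of $Y\times Y^*$ onto $Y$. The set $P$ is convex, and $C\subset P$ by (5).

The first lemma turns an inequality for $\varphi$ into a solution of a variational inequality.

**Lemma 1** *Let $K\subset X$ be closed and convex with $0\in{}^{ic}(P-A(K))$, and let $g:X\to\mathbb R$ be convex and continuous. Suppose that $v\in K$ satisfies*
$$\varphi(Ax,y^*)+g(x)\ge\langle Av,y^*\rangle+g(v)\qquad\forall x\in K,\ y^*\in Y^*. \tag{6}$$
*Then there is $z^*\in N(Av)$ such that*
$$\langle x-v,A^\top z^*\rangle+g(x)-g(v)\ge0\qquad\forall x\in K. \tag{7}$$

*Proof* On $E:=X\times Y\times Y^*$ define $T(x,y,y^*):=y-Ax$ and
$$f(x,y,y^*):=\varphi(y,y^*)-\langle Av,y^*\rangle+g(x)-g(v)+\iota_K(x).$$
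Then $T(\operatorname{dom}f)=P-A(K)$, and (6) says that $f\ge0$ on $\ker T$. Proposition 1 gives $z^*\in Y^*$ with
$$\varphi(y,y^*)-\langle Av,y^*\rangle+g(x)-g(v)\ge\langle y-Ax,z^*\rangle\qquad\forall (x,y,y^*)\in K\times Y\times Y^*.$$
For $x=v$ and $(y,y^*)\in N$ this reads $\langle y-Av,y^*-z^*\rangle\ge0$, by (5). Hence $z^*\in N(Av)$ by maximality. Taking now $(y,y^*)=(Av,z^*)$ and using (5) again, we get (7). □

The second lemma serves only to pass between the two forms of the hypothesis in Theorem 1. Its statement is part of [19, Corollary 3], and the first half of its proof is a standard argument (cf. [14, Lemma 5.3]).

**Lemma 2** *One has ${}^{ic}C={}^{ic}P\subset\operatorname{dom}N$.*

*Proof* Fix $(w,w^*)\in N$, and let $n^*\in Y^*$ vanish on $C-w$. By maximality, $(w,w^*+\lambda n^*)\in N$ for all $\lambda\in\mathbb R$, so
$$\varphi(y,y^*)\ge\langle y-w,w^*+\lambda n^*\rangle+\langle w,y^*\rangle\qquad\forall\lambda\in\mathbb R.$$
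Thus $n^*$ vanishes on $P-w$. By the Hahn–Banach theorem, $C\subset P\subset\operatorname{cl}(\operatorname{aff}C)$, and therefore ${}^{ic}C\subset{}^{ic}P$.

Conversely, let $y\in{}^{ic}P$. By (5), Lemma 1 applies to the identity of $Y$ with $K=\{y\}$ and $g=0$. It gives $y\in\operatorname{dom}N$. Hence ${}^{ic}P\subset\operatorname{dom}N\subset C$, and (1) yields $\frac12(y+P)\subset C\subset P$. So $\operatorname{cone}(C-y)=\operatorname{cone}(P-y)$, and $y\in{}^{ic}C$. □

**Theorem 1** (Voisei–Zălinescu [19, Theorem 4]) *Let $X,Y$ be Banach spaces, $A:X\to Y$ continuous and linear, and $N\in\mathfrak M(Y)$. The following conditions are equivalent:*

(i) *${}^{ic}(\operatorname{conv}(\operatorname{dom}N))\ne\emptyset$ and $0\in{}^{ic}(\operatorname{Im}A-\operatorname{conv}(\operatorname{dom}N))$;*

(ii) *${}^{ic}(\operatorname{Pr}_Y(\operatorname{dom}\varphi_N))\ne\emptyset$ and $0\in{}^{ic}(\operatorname{Im}A-\operatorname{Pr}_Y(\operatorname{dom}\varphi_N))$.*

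*If they hold, then $A^\top NA\in\mathfrak M(X)$. They hold in particular when $\operatorname{Im}A$ meets $\operatorname{core}(\operatorname{conv}(\operatorname{dom}N))$.*

*Proof* Conditions (i) and (ii) are (3) for $D=C$ and $D=P$. They are equivalent because ${}^{ic}C={}^{ic}P$. The last assertion follows from (4).

Assume (ii). The operator $S:=A^\top NA$ is clearly monotone. Let $(x_0,x_0^*)$ be monotonically related to $S$, and for $\varepsilon\ge0$ put
$$g_\varepsilon(x):=\varepsilon\|x-x_0\|-\langle x-x_0,x_0^*\rangle .$$
It suffices to prove that
$$G(x,y^*):=\varphi(Ax,y^*)+g_0(x)-\langle Ax_0,y^*\rangle\ge0\qquad\forall x\in X,\ y^*\in Y^*. \tag{8}$$
Indeed, (8) is (6) for $K=X$, $g=g_0$ and $v=x_0$. Lemma 1 then gives $z^*\in N(Ax_0)$ with $\langle x-x_0,A^\top z^*-x_0^*\rangle\ge0$ for every $x\in X$. Hence $x_0^*=A^\top z^*\in S(x_0)$.

To prove (8), fix $\varepsilon>0$ and any $u\in X$ with $Au\in{}^{ic}P$. Such points exist by (4). Consider the segment with midpoint $u$ given by
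$$K:=\{x_t\mid 0\le t\le1\},\qquad x_t:=x_0+2t(u-x_0).$$
By (2), $\operatorname{cone}(P-A(K))=\operatorname{cone}(P-Au)+\mathbb R\,A(u-x_0)$. The sum of a closed subspace and a finite-dimensional one is closed, so $0\in{}^{ic}(P-A(K))$.

On the nonempty convex set $\Omega:=\{(x,y^*)\in K\times Y^*\mid\varphi(Ax,y^*)<\infty\}$ define the real-valued convex functions
$$F_t(x,y^*):=\varphi(Ax,y^*)+g_\varepsilon(x)-\langle Ax_t,y^*\rangle-g_\varepsilon(x_t),\qquad 0\le t\le1 .$$
Since $g_\varepsilon(x_t)=tg_\varepsilon(x_1)$, we have $F_t=(1-t)F_0+tF_1$. Every point of $\Omega$ has the form $(x_t,y^*)$, and $F_t(x_t,y^*)\ge0$ by (5). So $F_0$ and $F_1$ are never both negative. In other words, the convex set $(F_0,F_1)(\Omega)+[0,\infty)^2$ misses the quadrant $(-\infty,0)^2$. Separating these two sets, we obtain $s\in[0,1]$ with
$$F_s=(1-s)F_0+sF_1\ge0\quad\text{on }\Omega .$$
This is (6) for $g=g_\varepsilon$ and $v:=x_s$.

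Let $z^*\in N(Av)$ be given by Lemma 1. Taking $x=x_0$ in (7), we get
$$\varepsilon\|v-x_0\|\le-\langle v-x_0,A^\top z^*-x_0^*\rangle\le0, \tag{9}$$
where the second inequality holds because $(v,A^\top z^*)\in S$. Thus $v=x_0$, and (6) at $x=u$ reads $G(u,y^*)\ge-\varepsilon\|u-x_0\|$. Letting $\varepsilon\downarrow0$, we conclude that
$$G(u,y^*)\ge0\quad\text{whenever }Au\in{}^{ic}P\text{ and }y^*\in Y^* .$$

Finally, fix one such $u$ and choose $u^*\in Y^*$ with $G(u,u^*)<\infty$. If $G(x,y^*)<\infty$, then $Ax\in P$, so $A(tu+(1-t)x)\in{}^{ic}P$ for $0<t\le1$ by (1). By convexity,
$$0\le G\big(t(u,u^*)+(1-t)(x,y^*)\big)\le tG(u,u^*)+(1-t)G(x,y^*).$$
Letting $t\downarrow0$ gives (8). □

The sum rule follows by the usual passage to the diagonal, as in [19].

**Corollary 1** ([19, Corollary 4]) *Let $X$ be a Banach space and $M_1,M_2\in\mathfrak M(X)$. Suppose that ${}^{ic}(\operatorname{dom}M_1)\neq\emptyset$, ${}^{ic}(\operatorname{dom}M_2)\ne\emptyset$ and $0\in{}^{ic}(\operatorname{dom}M_1-\operatorname{dom}M_2)$. Then $M_1+M_2\in\mathfrak M(X)$. This applies in particular when the cores of the two domains meet.*

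*Proof* Let $Y:=X\times X$, $Ax:=(x,x)$ and $N(x_1,x_2):=M_1(x_1)\times M_2(x_2)$, so that $A^\top NA=M_1+M_2$. The operator $N$ is monotone. If $((x_1,x_2),(x_1^*,x_2^*))$ is monotonically related to $N$, then
$$\sum_{i=1}^2\big(\varphi_{M_i}(x_i,x_i^*)-\langle x_i,x_i^*\rangle\big)\le0,$$
so $(x_i,x_i^*)\in M_i$ for $i=1,2$ by (5). Hence $N\in\mathfrak M(Y)$.

Put $C_i:=\operatorname{conv}(\operatorname{dom}M_i)$. Then ${}^{ic}C_i\ne\emptyset$, $0\in{}^{ic}(C_1-C_2)$ and $C=C_1\times C_2$. In particular ${}^{ic}C\supset{}^{ic}C_1\times{}^{ic}C_2\ne\emptyset$. With $\Delta(x_1,x_2):=x_2-x_1$ we have $\operatorname{Im}A-C=\Delta^{-1}(C_1-C_2)$. So $\operatorname{cone}(\operatorname{Im}A-C)=\Delta^{-1}(\operatorname{cone}(C_1-C_2))$ is a closed linear subspace, and Theorem 1 applies. □

We now compare this argument with earlier work. The only previous proof of Theorem 1 in full generality that we know is that of [19]. The sum rules for intersecting interiors in [3, 16] and [4, Corollary 4.4] are special cases of Corollary 1, and the later study of maximality along lines in [17] quotes Corollary 1 from [19].

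The proof in [19] also uses (5), convex duality and Lemma 2. In addition it needs:

- the Penot function and the criterion "maximal monotone = representable + negative infimum type" [19, Theorem 1];
- conjugation formulas for marginal functions, which give the representability of $A^\top NA$ [19, Theorem 3(i)–(iii) and Remark 1];
- the theorem, imported from earlier work, that dual-representable operators on reflexive spaces are maximal;
- the resulting chain rule for reflexive $X$ [19, Theorem 3(iv) and Corollaries 1, 2], from which Lemma 2 is also deduced there.

Here Lemma 1 and the separation in $\mathbb R^2$ replace all four items. No conjugate is computed, and no bidual or weak topology appears.

Several ingredients have precedents. The reduction to one dimension is due to Voisei [16] and is central in [19]. Obtaining a point of the graph from a multiplier for the Fitzpatrick function goes back to Simons and Zălinescu [13, 14], Simons [12] and Borwein [2]. In particular, the function $f$ in Lemma 1 is close to one used for sums in the second argument for [16, Theorem 5.3] (arXiv numbering). The existence of $v$ is a one-dimensional statement of Debrunner–Flor type [6], obtained here by the convex alternative of [8]. Voisei [18] uses variational inequalities on bounded convex sets to prove the sum theorem in reflexive spaces, still by way of representability. Perturbation by multiples of $\|\cdot-x_0\|$ is familiar from the work of Verona and Verona [15].

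With a minimax theorem in place of the separation in the plane, the same argument gives a statement that also covers the chain rule for reflexive $X$. It was not used above.

**Theorem 2** *Let $X,Y$ be Banach spaces, $A:X\to Y$ continuous and linear, $N\in\mathfrak M(Y)$ and $P=\operatorname{Pr}_Y(\operatorname{dom}\varphi_N)$. Suppose that $0\in{}^{ic}(\operatorname{Im}A-P)$, and that $0\in{}^{ic}(P-A(K_0))$ for some weakly compact convex set $K_0\subset X$. Then $A^\top NA\in\mathfrak M(X)$.*

*Proof* Take $(x_0,x_0^*)$, $g_\varepsilon$ and $G$ as in the proof of Theorem 1. Again it suffices to prove (8). Let $u\in X$ be arbitrary and let $\varepsilon>0$. Choose $a\in K_0$ with $Aa\in P$, and put
$$K:=K_0+[-1,1](x_0-a)+[-1,1](u-a).$$
This set is weakly compact and convex, and it contains $x_0$ and $u$. By (2), $\operatorname{cone}(P-A(K))$ is the sum of $\operatorname{cone}(P-A(K_0))$ and a finite-dimensional subspace. Hence $0\in{}^{ic}(P-A(K))$.

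Define $\Omega$ from $K$ as before. On $K\times\Omega$ let
$$F(v;x,y^*):=\varphi(Ax,y^*)+g_\varepsilon(x)-\langle Av,y^*\rangle-g_\varepsilon(v).$$
Fan's minimax theorem [7] gives $\max_K\inf_\Omega F=\inf_\Omega\max_K F$ whenever $K$ is compact and convex, $\Omega$ is convex, and the real-valued function $F$ is concave and upper semicontinuous in its first variable and convex in its second. It applies here with the weak topology on $K$. Since $F(x;x,y^*)\ge0$ by (5), some $v\in K$ satisfies (6) with $g=g_\varepsilon$. Lemma 1 yields (9), so $v=x_0$ and $G(u,y^*)\ge-\varepsilon\|u-x_0\|$ for all $y^*$. Letting $\varepsilon\downarrow0$ gives (8). □

Under the hypotheses of Theorem 1 one can take $K_0=\{u\}$ with $Au\in{}^{ic}P$. If $X$ is reflexive and $0\in{}^{ic}(\operatorname{Im}A-P)$, then by (2) one can take for $K_0$ the closed unit ball centered at any point of $A^{-1}(P)$.

## 4 Appendix

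For completeness we include the classical open mapping argument behind the multiplier rule.

*Proof of Proposition 1* By hypothesis, $W:=\operatorname{cone}T(\operatorname{dom}f)$ is a closed linear subspace of $Y$, and $\operatorname{dom}f$ meets $\ker T$. After a translation along $\ker T$ we may assume that $0\in\operatorname{dom}f$. The set
$$B:=\{e\in E\mid\|e\|\le1,\ f(e)\le f(0)+1\}$$
is closed, bounded and convex. It contains $0$ and a positive multiple of every point of $\operatorname{dom}f$. So $\operatorname{cl}T(B)$ is a closed convex absorbing subset of $W$. By Baire's theorem it contains $U:=\{w\in W\mid\|w\|\le r\}$ for some $r>0$.

Given $w_0\in U$, choose inductively $e_n\in B$ such that $w_n:=2(w_{n-1}-Te_n)\in U$ for $n\ge1$. Then $e:=\sum_{n\ge1}2^{-n}e_n$ belongs to $B$, and $Te=w_0/2$. Thus $\frac12U\subset T(B)$.

It follows that the convex function $h(w):=\inf\{f(e)\mid Te=w\}$ on $W$ is bounded above near $0$. Also $h(0)\ge0$. Hence $h$ is proper and continuous at $0$, and it has a subgradient there. Extend this subgradient to $z^*\in Y^*$ by the Hahn–Banach theorem. For every $e\in\operatorname{dom}f$ we obtain
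$$f(e)\ge h(Te)\ge h(0)+\langle Te,z^*\rangle\ge\langle Te,z^*\rangle .\qquad\square$$
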